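\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CC}{\texttt{CoreCut}}
\newcommand{\RSC}{\texttt{Regularized-SC}}
\newcommand{\FCC}{\texttt{Flow-CC}}

\title{Understanding the Complexity of \CC{} via Maximum Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether \CC, the graph conductance that underlies regularized spectral clustering, needs to be relaxed at all. The answer depends on how the regularizer $\tau$ compares with the average degree $\bar d$. If the minimum \CC{} $h$ is below $\frac12(1-\bar d/\tau)$, then maximum flows find an optimal cut in polynomial time. The threshold is sharp: just above it, the problem is NP-hard. At the customary choice $\tau=\bar d$, the same algorithm returns a cut of value at most $h+2h^2+O(h^3)$, while spectral clustering can return one of order $\sqrt h$. The coefficient $2$ is optimal under the Small-Set Expansion Hypothesis. On every graph, \CC{} can be approximated within a factor $\bar d/\tau+5$. Any factor below $\bar d/\tau$ would give a constant-factor approximation for uniform sparsest cut.

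The second part of the paper describes the optimal cuts below the threshold. They enclose a dense core, respect every symmetry of the graph, and are nearly determined by local neighborhoods. In a symmetric degree-corrected blockmodel they are asymptotically uncorrelated with the blocks, however strong the blocks are.
\end{abstract}

\section{Introduction}

Spectral clustering is a relaxation of the problem of minimizing graph conductance \cite{chung}. On sparse graphs it is usually regularized first, by adding weight $\tau/N$ between every two of the $N$ nodes \cite{amini} or by inflating the degrees \cite{chaudhuri}. A common heuristic sets $\tau$ to the average degree $\bar d$ \cite{qin}. Zhang and Rohe \cite{zr} explained the benefit through the conductance of the regularized graph, which does not reward the small dangling trees in the periphery.

\begin{definition}[\cite{zr}]
For a nonempty set $S\subsetneq V$,
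\[
\CC_\tau(S)=\frac{cut(S)+\frac{\tau}{N}|S||S^c|}{\min\{vol(S)+\tau|S|,\ vol(S^c)+\tau|S^c|\}},
\qquad h_\tau=\min_S\CC_\tau(S).
\]
\end{definition}

Regularized spectral clustering, or \RSC, is the spectral relaxation of \CC. Ordinary conductance is relaxed because it is intractable. A recent preprint shows that even a constant-factor approximation is NP-hard for the closely related uniform sparsest cut \cite{openai}. Regularized graphs, however, form a special class, and it appears that no one has asked whether conductance stays hard on this class. The guarantees available for \CC{} are those for general graphs, such as a cut of value $2\sqrt{h_\tau}$ from the Cheeger inequality \cite{chung,zr} and one of value $O(\sqrt{\log N})\,h_\tau$ from semidefinite programming \cite{arv}.

Earlier work on the choice of $\tau$ concerns concentration and community recovery in random graphs \cite{qin,joseph,le,dallamico}. The tools used here come from a separate literature on flows. Parametric maximum flow optimizes ratios such as subgraph density exactly \cite{goldberg,ggt}. It also minimizes conductance if the requirement of using the side of smaller volume is dropped \cite{hochbaum}, or if the search is tied to a given reference set \cite{langrao,andersenlang,fountoulakis}. Closest to our algorithm is the work of Kawase and Miyauchi \cite{kawase}, who optimize density with a concave function of $|S|$ by solving one linear problem for each size. We borrow these techniques. The new point is that the regularizer enforces the volume requirement by itself, up to a threshold that can be located exactly.

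The paper establishes the following.
\begin{enumerate}
\item[1)] If $h_\tau<\frac12(1-\bar d/\tau)$, then a flow algorithm minimizes \CC{} exactly (Theorem \ref{thm:exact}).
\item[2)] For each fixed ratio $\tau/\bar d$, no larger threshold is possible unless P$=$NP (Theorem \ref{thm:np}).
\item[3)] For each fixed ratio $\tau/\bar d$, \CC{} has a constant-factor approximation. The factor tends to $\max\{1,\bar d/\tau\}$ as $h_\tau\to0$ (Theorem \ref{thm:approx} and Corollary \ref{cor:ratio}).
\item[4)] Under complexity assumptions, this limit is optimal, and so is the second-order term at $\tau=\bar d$ (Theorem \ref{thm:inapprox}).
\item[5)] Below the threshold, the optimal cut goes around a dense core and cannot separate two communities that look alike (Theorem \ref{thm:local} and Corollary \ref{cor:sbm}).
\end{enumerate}

Section \ref{sec:examples} compares the flow algorithm with \RSC{} on explicit graphs. Section \ref{sec:discussion} discusses the choice $\tau=\bar d$. The proofs are in the appendix.

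\section{Notation}

\paragraph{Graph notation}
The graph $G=(V,E)$ is undirected, has $N$ nodes and no loops, and has nonnegative rational weights $w_{ij}$, not all zero. The degree of node $i$ is $d_i=\sum_jw_{ij}$. Write $vol(S)=\sum_{i\in S}d_i$ and $\bar d=vol(V)/N$. The regularizer $\tau$ is a positive rational. Throughout,
\[
t=\frac{\tau}{\bar d}\qquad\text{and}\qquad h^*=\frac12\Big(1-\frac1t\Big).
\]

\paragraph{Graph cut notation}
Let $cut(S)=\sum_{i\in S,\,j\notin S}w_{ij}$. (The displayed definition in \cite{zr} has an extra factor $\frac12$, but Facts 3.1 and 4.2 there use the present convention.) We work with the fractions
\[
s(S)=\frac{|S|}{N},\qquad v(S)=\frac{vol(S)}{vol(V)},\qquad c(S)=\frac{cut(S)}{vol(V)},
\]
and omit $S$ when it is clear. In these units the regularized volume is $x=v+ts$ and the regularized cut is $b=c+ts(1-s)$. Thus $x(V)=1+t$ and
\[
\CC_\tau(S)=\frac{b(S)}{\min\{x(S),x(S^c)\}}.
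\]
A set is \textbf{light} if $x(S)\le(1+t)/2$. For a light set, $\CC_\tau=b/x$.

\paragraph{Notation for \RSC}
Let $[A_\tau]_{ij}=w_{ij}+\tau/N$, let $D_\tau$ be diagonal with entries $d_i+\tau$, and let $L_\tau=I-D_\tau^{-1/2}A_\tau D_\tau^{-1/2}$. \RSC{} takes a second eigenvector of $L_\tau$, rescales it by $D_\tau^{-1/2}$, and returns the level set with the smallest \CC. By the Cheeger inequality \cite{chung}, this cut has value at most $\sqrt{2\lambda_2(L_\tau)}\le2\sqrt{h_\tau}$.

\section{\CC{} can be minimized exactly up to a sharp threshold.}

\subsection{Below the threshold, maximum flows find an optimal cut.}

Flows can minimize $b/x$ over all sets. The obstacle is the restriction to light sets, without which $S=V$ would win. Because $v\le1$ and
\begin{equation}\label{eq:hstar}
1+th^*=t(1-h^*)=\frac{1+t}2,
\end{equation}
regularization gives a condition for being light that ignores the edges.

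\begin{fact}\label{fact:light}
Every set with at most $h^*N$ nodes is light.
\end{fact}

To keep the search among such sets, guess the fraction $a$ of nodes in the optimal set and penalize departures from it:
\[
b_a(S)=b(S)+t\,(s-a)^2=c+t(1-2a)s+ta^2 .
\]
The penalty cancels the quadratic term of the regularizer. What remains is the cut in the original graph plus an affine function of $|S|$.

\begin{definition}
The algorithm \FCC{} computes, for each $k=1,\dots,\lfloor N/2\rfloor$, a set $T_k$ that minimizes $b_{k/N}(S)/x(S)$ over all nonempty $S\subseteq V$. Among the $T_k\ne V$, it returns one with the smallest \CC. If every $T_k$ equals $V$, it returns any cut.
\end{definition}

Each $T_k$ is the solution of a parametric maximum flow problem \cite{ggt}, so \FCC{} runs in polynomial time.

\begin{theorem}\label{thm:exact}
If $h_\tau<h^*$, then \FCC{} returns a cut of value $h_\tau$.
\end{theorem}

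The hypothesis can be checked from the output. An output below $h^*$ is optimal, and any other output certifies that $h_\tau\ge h^*$.

\subsection{Above the threshold, the problem is NP-hard.}

\begin{theorem}\label{thm:np}
Fix a rational $t>0$ and any $\epsilon>0$. With $\tau=t\bar d$, computing $h_\tau$ is NP-hard on connected unweighted graphs that satisfy $h_\tau\le\max\{h^*,0\}+\epsilon$.
\end{theorem}

When $\tau\le\bar d$, then, arbitrarily good cuts are hard to optimize exactly. As $\tau$ grows past $\bar d$, a tractable range opens and widens. To see its scale, take $N$ even. The light side of any bisection has $c\le v\le\frac12$, which gives $h_\tau\le\frac12+\frac1{2+2t}$. So the only values that Theorem \ref{thm:exact} misses lie within $\frac1{2t}$ of $\frac12$.

\section{\CC{} has a constant-factor approximation.}

When $\tau\le\bar d$, the set found by the flow need not be light. It still has few nodes, so its complement keeps most of the volume added by the regularizer. This limits the loss. Define
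\[
\sigma(h)=\frac12\Big(1-h-\sqrt{(1-h)^2-4h/t}\Big).
\]

\begin{theorem}\label{thm:approx}
If $h_\tau<t/(2t+4)$, then \FCC{} returns a cut of value at most $\max\{h_\tau,\sigma(h_\tau)\}$.
\end{theorem}

For fixed $t$, $\sigma(h)=h/t+O(h^2)$. At $\tau=\bar d$ the theorem applies whenever $h_\tau<1/6$, and
\[
\sigma(h)=h+2h^2+O(h^3).
\]
The Cheeger inequality is effective in the opposite case, where $h_\tau$ is not small. Combining the two covers every graph.

\begin{corollary}\label{cor:ratio}
For every graph and every $\tau>0$, the better of the cuts returned by \FCC{} and \RSC{} has value at most $(\bar d/\tau+5)\,h_\tau$.
\end{corollary}

The matching lower bounds refer to two standard problems. \textbf{Uniform sparsest cut} asks, in a weighted graph $H$ on $n$ nodes, to minimize the sparsity $n\,cut_H(U)/(|U||U^c|)$. The \textbf{Small-Set Expansion Hypothesis} \cite{rs} states that for each $\eta>0$ there is a $\mu>0$ for which it is NP-hard to distinguish two kinds of regular graphs on $n$ nodes:
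\begin{enumerate}
\item[-] Yes: some set $U$ of $\mu n$ nodes has $cut(U)\le\eta\,vol(U)$.
\item[-] No: every set $U$ of $\mu n$ nodes has $cut(U)\ge(1-\eta)\,vol(U)$.
\end{enumerate}

\begin{theorem}\label{thm:inapprox}
Fix a rational $t\in(0,1]$ and $\epsilon\in(0,1)$. Consider a polynomial-time algorithm for weighted graphs with $\tau=t\bar d$ and $h_\tau\le\epsilon$.
\begin{enumerate}
\item[(a)] Suppose $t<1$ and the algorithm always returns a cut of value at most $(1/t-\epsilon)h_\tau$. Then uniform sparsest cut has a polynomial-time constant-factor approximation.
\item[(b)] Suppose $t=1$ and the algorithm always returns a cut of value at most $h_\tau+(2-\epsilon)h_\tau^2$. Then the Small-Set Expansion Hypothesis is false or P$=$NP.
\end{enumerate}
\end{theorem}

By the preprint \cite{openai}, approximating uniform sparsest cut with nonnegative rational weights within any fixed factor is NP-hard. Given that result and P$\ne$NP, the best approximation ratio for \CC{} lies between $\bar d/\tau$ and $\bar d/\tau+5$. None of our proofs uses \cite{openai}.

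\section{Below the threshold, \CC{} cuts around the core.}

Corollary 4.7 of \cite{zr} gives conditions under which \CC{} prefers a dense set to a small peripheral one. It leaves open which dense set is preferred. Below the threshold, that choice is rigid. Let
\[
B^2=\frac1N\sum_i\Big(\frac{2d_i+\tau}{\bar d}\Big)^2 .
\]

\begin{theorem}\label{thm:local}
Suppose $\gamma=h^*-h_\tau>0$, and let $S$ be the light side of an optimal cut.
\begin{enumerate}
\item[(a)] $S$ has fewer than $h_\tau N$ nodes, and their mean degree exceeds $\bar d/h_\tau$.
\item[(b)] Every automorphism of $G$ maps $S$ to itself.
\item[(c)] For every $k\ge1$ there is a vector $y\in[0,1]^V$ with
\[
\frac1N\|y-\mathbf 1_S\|_1\le\Big(\frac{2B}{\gamma}\Big)^{1/2}k^{-1/4}
\]
that is computed by $k$ rounds of message passing from the five numbers $\bar d,\tau,h_\tau,s(S),B$. In particular, $y_i=y_j$ whenever the radius-$k$ neighborhoods of $i$ and $j$ are isomorphic as rooted weighted graphs.
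\end{enumerate}
\end{theorem}

Part (b) says that the optimal cut never separates two identical communities. Part (c) extends this to communities that are only statistically alike.

Consider a degree-corrected Stochastic Blockmodel with blocks $V_1,V_2$ of size $N/2$. Draw weights $\theta_i$ independently from a fixed distribution on finitely many positive values. Given the weights, join $i$ and $j$ independently with probability $\kappa_{in}\theta_i\theta_j/N$ within a block and $\kappa_{out}\theta_i\theta_j/N$ across blocks, where $\kappa_{in},\kappa_{out}>0$ are fixed.

\begin{corollary}\label{cor:sbm}
Fix $t>1$ and $\gamma,\epsilon>0$. In this model, the following holds with probability tending to one. If $h_\tau\le h^*-\gamma$, then every minimizer $S$ of $\CC_\tau$ satisfies
\[
\big|\,|S\cap V_1|-|S\cap V_2|\,\big|\le\epsilon N .
\]
\end{corollary}

There is no condition on $\kappa_{in}/\kappa_{out}$. The blocks may be nearly disconnected.

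\section{Examples}\label{sec:examples}

This section gives explicit examples of three things. First, one dense group of nodes is enough to make \CC{} tractable. Second, \RSC{} alone has no constant approximation ratio. Third, the optimal cut can change its character exactly at $\tau=\bar d$.

Take $\tau=2\bar d$, so that $h^*=1/4$. Suppose some set has mean degree at least $10\bar d$ and $cut(S)\le vol(S)/10$. Then $s\le v/10$, the set is light, and its \CC{} is less than $(v/10+2s)/(v+2s)\le1/4$. Theorems \ref{thm:exact} and \ref{thm:local} therefore apply, whatever the rest of the graph looks like. In the blockmodel, suppose the heaviest $5\%$ of the nodes carry $90\%$ of $\sum_i\theta_i$. They have $(s,v,c)\to(0.05,0.9,0.09)$, so their \CC{} tends to $0.185$. Corollary \ref{cor:sbm} then applies for all $\kappa_{in},\kappa_{out}$.

For the other two examples, let a regular core occupy a fraction $\delta$ of the nodes, and let the remaining nodes be isolated. The cut around the core has value
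\begin{equation}\label{eq:around}
\max\Big\{\delta,\ \frac{t\delta(1-\delta)}{1+t\delta}\Big\}.
\end{equation}
The spectrum of $L_\tau$ is explicit. A mean-zero eigenvector of the core's normalized Laplacian, with eigenvalue $\lambda$, gives the eigenvalue $(\lambda+t\delta)/(1+t\delta)$. Mean-zero vectors on the isolated nodes give $1$. Vectors that are constant on each of the two parts give $0$ and $(\delta+t\delta)/(1+t\delta)$. So if the core has second eigenvalue less than $\delta$, every second eigenvector of $L_\tau$ vanishes off the core and takes both signs on it. \RSC{} must then divide the core.

Let the core be a cycle on $n$ nodes, with $n$ a multiple of $10$ and $N=n^3/20$. Then $1-\cos(2\pi/n)<\delta=20/n^2$, so \RSC{} cuts at least two edges and has value at least $2/((1+t)n)$. By \eqref{eq:around}, $h_\tau=O(n^{-2})$. For each fixed $t$, \RSC{} loses the full square root in the Cheeger inequality, a factor of at least a constant times $N^{1/3}$.

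Finally, let the core be two disjoint cliques of equal size. One clique has \CC{} equal to $t\delta(1-\delta/2)/(1+t\delta)$, while a cut that leaves the core whole has value at least $\delta$. Hence for $t\le1$ every optimal cut divides the core. For $t>1$ and $t\delta<h^*$, Theorem \ref{thm:local}(b) leaves only one candidate, the cut around both cliques. \RSC{} separates the two cliques for every $t$.

\section{Discussion}\label{sec:discussion}

Regularization changes the complexity of minimizing conductance, and the heuristic $\tau=\bar d$ sits on the boundary of that change. Given the hardness of uniform sparsest cut, it is the smallest multiple of $\bar d$ at which good cuts can be optimized with a ratio tending to one. It is also the largest multiple at which an optimal cut of arbitrarily small value can separate two identical dense communities. Beyond it, the last example shows that \RSC{} can find the communities when the exact minimizer of \CC{} does not.

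Theorems \ref{thm:exact}, \ref{thm:approx} and \ref{thm:local} concern graphs with uneven degrees. A regular graph has $h_\tau\ge t/(2+2t)$ and satisfies none of their hypotheses. We have not measured how often empirical networks satisfy them. The best approximation for each value of $h_\tau$ above the threshold remains open, as does the case of more than two clusters.

\section{Appendix}

Throughout the appendix, $h=h_\tau$. It is positive because $\tau>0$.

\subsection{Proof of Theorems \ref{thm:exact} and \ref{thm:approx}}

We first check the running time. For a rational $z$, the function $b_a(S)-z\,x(S)$ is a constant, plus a cut function, plus a sum of node terms. One minimum cut, in $G$ with a source and a sink attached, minimizes it. The empty set has value $ta^2>0$, so the minimum is negative exactly when some nonempty set has $b_a/x<z$. All the ratios are rationals of polynomial length. Binary search on $z$ therefore finds $T_k$ in polynomial time.

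Define the concave quadratic
\[
q(s)=ts(1-s)-h(1+ts).
\]
When its roots are real, the smaller one is $\sigma=\sigma(h)$. Since $c\ge0$ and $v\le1$,
\begin{equation}\label{eq:q}
b(T)-h\,x(T)\ge q(s(T))\qquad\text{for all }T\subseteq V.
\end{equation}
By \eqref{eq:hstar},
\begin{equation}\label{eq:qstar}
q(h^*)=\frac{1+t}{2}\,(h^*-h).
\end{equation}

\begin{lemma}\label{lem:tangent}
Suppose $h<\max\{h^*,t/(2t+4)\}$. Let $R$ be a side of an optimal cut with $a=s(R)\le\frac12$. Then $a\le\sigma<\frac12$, and $\sigma<h$ if $h<h^*$. Moreover, $\ell(s)=q(s)+t(s-a)^2$ is strictly increasing, and
\[
b_a(T)-h\,x(T)\ge\ell(s(T))\qquad\text{for all }T\subseteq V.
\]
\end{lemma}

\begin{proof}
Both sides of an optimal cut satisfy $b\le hx$, so $q(a)\le0$ by \eqref{eq:q}. We find a point $u\in[a,\frac12]$ with $q(u)>0$. If $h<h^*$, take $u=h^*$. Then $q(u)>0$ by \eqref{eq:qstar}, and $a<u$ because
\[
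ta(1-a)\le b(R)\le h\,\frac{1+t}2<th^*(1-h^*).
\]
Otherwise take $u=\frac12$, where $q(u)=t/4-h(1+t/2)>0$.

The quadratic $q$ is positive exactly between its roots. Hence $a\le\sigma<u$ and $q'(a)\ge q'(\sigma)>0$. The function $\ell$ is the tangent line to $q$ at $a$, so it is strictly increasing. The last inequality in the lemma is \eqref{eq:q} with $t(s-a)^2$ added to both sides. Finally, $q(\sigma)=0$ can be written as
\begin{equation}\label{eq:sigma}
\sigma=h\,\frac{1+t\sigma}{t(1-\sigma)}.
\end{equation}
If $h<h^*$, then $\sigma<u=h^*$, and the fraction in \eqref{eq:sigma} is less than one by \eqref{eq:hstar}.
\end{proof}

\begin{proof}[Proof of both theorems]
Take $R$ and $a$ from the lemma and put $T=T_{|R|}$. Then
\[
\frac{b(T)}{x(T)}\le\frac{b_a(T)}{x(T)}\le\frac{b_a(R)}{x(R)}=\frac{b(R)}{x(R)}\le h .
\]
So $\ell(s(T))\le0\le\ell(\sigma)$, which gives $s(T)\le\sigma$. In particular $T\ne V$, $x(T)\le1+t\sigma$ and $x(T^c)\ge t(1-\sigma)$. By \eqref{eq:sigma},
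\[
\frac{b(T)}{x(T^c)}\le h\,\frac{x(T)}{x(T^c)}\le\sigma .
\]
Thus $\CC_\tau(T)\le\max\{h,\sigma\}$. If $h<h^*$, this maximum is $h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:np}}

\begin{proof}
We reduce from minimum bisection, which is NP-hard \cite{gjs}. Let $H$ be an unweighted graph with a large even number $n$ of nodes. Let $bis(H)$ be the fewest edges cut by a set of $n/2$ nodes. We build a graph whose core is slightly too large to be light, so that the optimal cut must trim it.

\paragraph{Parameters.}
Fix a rational $\delta$ with $\max\{h^*,0\}<\delta<\frac12$. A fraction $\delta$ of the nodes, the core, will have degree $r=n^3$. The others will have degree $2$. This determines $\bar d=\delta r+2(1-\delta)$ and $\tau=t\bar d=\Theta(r)$. As $n\to\infty$,
\[
p:=\frac{\bar d+\tau}{2(r+\tau)}\ \longrightarrow\ p_\infty=\frac{\delta(1+t)}{2(1+t\delta)} .
\]
Because $h^*<\delta<1$, we have $\delta/2<p_\infty<\delta$. The denominator of $p$ is $O(r)$, so we can choose $N\in[n^5,2n^5]$ with $\delta N$ and $k=pN$ both integers. Any $k$ core nodes hold exactly half of the regularized volume, namely $(r+\tau)k$.

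\paragraph{Construction.}
The core consists of the following pieces. There is a clique $K_u$ on $r+1$ nodes for each node $u$ of $H$. There are also two $r$-regular, $r$-edge-connected graphs $R_1,R_2$ (powers of cycles \cite{harary}) with
\[
|R_1|=k-\frac{n(r+1)}2,\qquad |R_2|=\delta N-k-\frac{n(r+1)}2 .
\]
The nodes outside the core form a cycle $C$.

To \emph{link} two pieces, delete an edge $ii'$ from one and an edge $jj'$ from the other, and add $ij$ and $i'j'$. This preserves all degrees. Using disjoint edges for different links, link $K_u$ to $K_{u'}$ for each edge $uu'$ of $H$, each $K_u$ to $R_1$, $R_1$ to $R_2$, and $R_2$ to $C$. The resulting graph is simple and connected. Each core piece loses at most $n+1$ edges, so splitting it cuts at least $r-n-1$ edges.

If $U$ has $n/2$ nodes, then $R_1\cup\bigcup_{u\in U}K_u$ has $k$ nodes and cuts $2\,cut_H(U)+n+2$ edges. Put $m=2\,bis(H)+n+2\le n^2$. It follows that
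\begin{equation}\label{eq:value}
h\le\frac{m+\tau k(1-p)}{(r+\tau)k}.
\end{equation}

\paragraph{Equality holds in \eqref{eq:value}.}
Let $S$ be a side of an optimal cut with $j=|S|\le N/2$. Define
\[
Z=(r+\tau)k\cdot\CC_\tau(S)-\tau k(1-p).
\]
By \eqref{eq:value}, $Z\le m\le n^2$. The denominator of $\CC_\tau(S)$ is at most $(r+\tau)\min\{j,k\}$, so
\[
Z\ge cut(S)+\tau\max\{j,k\}\,(1-j/N)-\tau k(1-p).
\]
Each of the following cases forces $Z=\Omega(n^3)$ and is therefore impossible.
\begin{enumerate}
\item[-] If $j<k$, then $Z\ge\tau k(k-j)/N\ge\tau p$.
\item[-] If $j>k$, then $Z\ge\tau(j-k)(1-(j+k)/N)\ge\tau(\frac12-p)$.
\item[-] If $j=k$ and $S$ meets $C$, then the denominator is at most $(r+\tau)k-(r-2)$. This gives $Z\ge\tau(1-p)(r-2)/(r+\tau)$.
\item[-] If $j=k$ and $S$ splits a core piece, then $Z\ge r-n-1$.
\end{enumerate}
So $S$ is a union of core pieces with exactly $k$ nodes. The cliques hold $o(N)$ nodes in total, and $\delta/2<p_\infty<\delta$. Hence $S$ contains $R_1$, does not contain $R_2$, and contains exactly $n/2$ cliques. This proves equality in \eqref{eq:value}, so $h$ determines $bis(H)$.

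As $n\to\infty$, $h$ tends to $t\delta(1-p_\infty)/(1+t\delta)$. As $\delta$ decreases to $\max\{h^*,0\}$, so does $p_\infty$, and this limit tends to $\max\{h^*,0\}$ by \eqref{eq:hstar}. A suitable choice of $\delta$ gives $h\le\max\{h^*,0\}+\epsilon$ for all large $n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ratio}}

\begin{proof}
Put $\rho=1/t+5$. If $h\ge4/\rho^2$, then \RSC{} has value at most $2\sqrt h\le\rho h$. Suppose $h<4/\rho^2$. Since $(1/t+5)^2>8+16/t$, we have $h<t/(2t+4)$, and Theorem \ref{thm:approx} applies. Since $\rho>5$,
\[
q(\rho h)=th\,\big(5-\rho(\rho+1)h\big)>th\,\Big(5-\frac{4(\rho+1)}{\rho}\Big)>0 .
\]
Thus $\sigma<\rho h$, and \FCC{} has value less than $\rho h$.
\end{proof}

These inequalities remain true with $4.04$ in place of $4$. An approximate eigenvector with Rayleigh quotient at most $1.01\lambda_2(L_\tau)$ is therefore enough.

\subsection{Proof of Theorem \ref{thm:inapprox}}

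Both reductions use a regular weighted core on a fraction $\delta\le1/6$ of the nodes, with the other nodes isolated. Since $t\le1$, \eqref{eq:around} gives $h\le\delta$. We will take $\delta\le\epsilon$, so the algorithm's guarantee applies.

Suppose a cut has value less than $\delta$. Let $S$ be a side with $s\le\frac12$, and let $\alpha$ be the fraction of the core that lies in $S$. Then $v=\alpha$ and $s\ge\alpha\delta$. The inequalities $b<\delta x(S)$ and $b<\delta x(S^c)$ give
\begin{align}
c&<\delta\alpha-ts(1-s-\delta)\le\delta\alpha,\label{eq:A}\\
c&<\delta(1-\alpha)+t(1-s)(\delta-s)\le2\delta(1-\alpha).\label{eq:B}
\end{align}

\begin{proof}[Proof of part (a)]
Choose an integer $K$ with $(1/t-\epsilon)(t+1/K)<1$. Let $H$ be an instance of uniform sparsest cut. We may assume that $H$ is connected and that its number $n$ of nodes is large. By trying polynomially many powers of two and keeping the best result, we may also assume that the weights are scaled so that the optimal sparsity lies in $(\frac12,1]$. Reduce every weight above $Kn$ to $Kn$.

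The core consists of two copies of $H$. Join the two copies of each node by an edge whose weight brings both degrees up to $r=Kn^3$. These matching edges have weight at least $Kn^3-Kn^2\ge2Kn$. Take $N=2n^4$, so that $\delta=n^{-3}$ and $r\delta=K$.

Let $U_0$ be an optimal set of $H$ with $|U_0|\le n/2$. Then $cut_H(U_0)\le|U_0|$. The two copies of $U_0$ form a light set with \CC{} at most $1/r+t\delta=(t+1/K)\delta$. So the algorithm returns a cut of value less than $\delta$.

By \eqref{eq:A} and \eqref{eq:B}, this cut has $0<\alpha<1$ and $c/\alpha+c/(1-\alpha)<3\delta$. Since $vol(V)=2nr$,
\[
cut(S)<6Kn\,\alpha(1-\alpha)\le\tfrac32Kn .
\]
No matching edge is cut, so $S$ meets both copies of $H$ in the same set $U$. This set has $|U|=\alpha n$ and $cut_H(U)<3Kn\,\alpha(1-\alpha)<Kn$. In particular, it cuts no edge whose weight was reduced. Its sparsity is less than $3K$, which is within a factor $6K$ of the optimum.
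\end{proof}

\begin{proof}[Proof of part (b)]
We may take $\epsilon$ rational. Put $\beta=\epsilon/4$, $M=4/\beta$ and $L=8M$. Choose $\eta$ small in terms of $\epsilon$, with $L\eta\le\beta$. Let $H$ be an instance of small-set expansion with parameters $\eta,\mu$. Scale it to have degree one, and assume that $k=\mu n\ge2$.

We first widen the range of sizes in the No case, as in \cite{rst}. Write $e(U)=|U|-cut_H(U)$, so that $e(U)\le\eta k$ whenever $|U|=k$. A smaller set is contained in a set of size $k$, so it also has $e(U)\le\eta k$. If $|U|=j>k$, averaging over the subsets of size $k$ gives
\[
e(U)\le\eta k\,\frac{j(j-1)}{k(k-1)}\le\frac{2\eta j^2}{k}.
\]
Since $2M\eta\le\frac12$, every No instance satisfies
\begin{equation}\label{eq:wide}
cut_H(U)\ge|U|/2\qquad\text{whenever }k/M\le|U|\le Mk .
\end{equation}
Taking $j=n$ shows that No instances exist only if $\mu\le2\eta$. So we may assume that $\mu$ is small in terms of $\epsilon$.

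The core has $2n$ nodes and three kinds of edges: two copies of $H$ with weights multiplied by $L\mu$, a complete graph with weights $\beta\mu/(2n)$, and a matching between corresponding nodes that brings every degree up to one. Take $N=\lceil2n/\mu\rceil$, so that $\mu-\mu^2\le\delta\le\mu$. We show that the algorithm's cut has value at most $\delta-\beta\delta^2$ in the Yes case, and that no such cut exists in the No case.

\emph{Yes case.} Remove both copies of the non-expanding set from the core, and let $S$ be the rest of the core. Then $\alpha=1-\mu$, $s=\alpha\delta$ and $c\le(L\eta+\beta)\mu^2\le2\beta\mu^2$. The set is light because $x=(1-\mu)(1+\delta)\le1$. Therefore
\[
h\le\frac{c}{\alpha(1+\delta)}+\frac{\delta(1-\alpha\delta)}{1+\delta}\le\delta-(2-2\beta)\delta^2+O(\delta^3),
\]
with an absolute implied constant. The algorithm's value is at most $h+(2-4\beta)\delta^2$. For small $\eta$, this is at most $\delta-\beta\delta^2$.

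\emph{No case.} Suppose some cut has value at most $\delta-\beta\delta^2$. Define $S$ and $\alpha$ as at the start of this subsection, and put $\omega=1-\alpha$. The concave function $s(1-s-\delta)$ is at least $\alpha\delta(1-2\delta)$ at both ends of $[\alpha\delta,\frac12]$. So \eqref{eq:A} gives
\begin{equation}\label{eq:small}
c<2\alpha\delta^2\le2\alpha\mu^2 .
\end{equation}
In particular $\alpha>0$. The complete graph alone contributes $\beta\mu\alpha\omega$ to $c$, so $\omega<2\mu/\beta$. In the other direction,
\[
\delta-\beta\delta^2\ge\frac{b}{x(S^c)}\ge\frac{s(1-s)}{\omega+1-s}\ge\frac{(1-\omega)\delta}{1+2\omega}\ge(1-3\omega)\delta ,
\]
so $\omega\ge\beta\delta/3\ge\beta\mu/4$. In one of the two copies of $H$, the nodes outside $S$ form a fraction $\omega'\in[\omega,2\omega]\subseteq[\mu/M,M\mu]$. By \eqref{eq:wide},
\[
c\ge\frac{L\mu\cdot\omega'n/2}{2n}\ge\frac{L\mu^2}{4M}=2\mu^2 .
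\]
This contradicts \eqref{eq:small}. The algorithm therefore distinguishes the two cases in polynomial time.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

\begin{proof}
By Lemma \ref{lem:tangent}, one side of the cut has node fraction $a\le\sigma<h<h^*$. That side has $x<(1+t)/2$, so it is $S$. From $ta(1-a)\le h(v+ta)$ we get
\[
\frac va\ge\frac{t(1-a-h)}h>\frac{t(1-2h^*)}h=\frac1h .
\]
The mean degree of $S$ is $\bar d\,v/a$, so this proves (a).

Define $F(T)=b_a(T)-h\,x(T)$. Then $F(S)=0$. We claim that
\begin{equation}\label{eq:growth}
F(T)\ge\gamma\,(s(T)-a)^2\qquad\text{for all }T\subseteq V .
\end{equation}
Note that $t>1>\gamma$. If $s(T)\le h^*$, then $T$ is light by Fact \ref{fact:light}. So $b(T)\ge h\,x(T)$ and $F(T)\ge t(s(T)-a)^2$. If $s(T)>h^*$, then Lemma \ref{lem:tangent} and \eqref{eq:qstar} give $F(T)\ge\ell(h^*)\ge q(h^*)\ge\gamma$. This proves \eqref{eq:growth}.

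The function $F$ is a cut function plus node terms and a constant, so it is submodular. Therefore
\begin{equation}\label{eq:stable}
F(T)\ge F(T\cup S)+F(T\cap S)\ge\gamma\,\frac{|T\setminus S|^2+|S\setminus T|^2}{N^2}\ge\frac\gamma2\Big(\frac{|T\triangle S|}N\Big)^2 .
\end{equation}
Thus $S$ is the only minimizer of $F$. Automorphisms preserve $F$, which proves (b).

For (c) we pass to a convex problem, as in the local analysis of densest subgraphs \cite{salez}. For $y\in[0,1]^V$, define
\[
f(y)=ta^2+\frac1{N\bar d}\Big(\sum_{i<j}w_{ij}|y_i-y_j|+\sum_i\big[\tau(1-2a-h)-hd_i\big]y_i\Big).
\]
Then $f$ is convex, $f(\mathbf 1_S)=0$, and $f(y)=\int_0^1F(\{i:y_i>z\})\,dz$. By \eqref{eq:stable} and Jensen's inequality,
\begin{equation}\label{eq:lovasz}
f(y)\ge\frac\gamma2\Big(\frac{\|y-\mathbf 1_S\|_1}N\Big)^2 .
\end{equation}
With $\mathrm{sign}(0)=0$, a subgradient of $Nf$ at $y$ is
\[
\xi_i(y)=\frac1{\bar d}\Big(\sum_jw_{ij}\,\mathrm{sign}(y_i-y_j)+\tau(1-2a-h)-hd_i\Big).
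\]
Since $0<a<h<\frac12$, we have $|\xi_i|\le(2d_i+\tau)/\bar d$, and so $\|\xi\|_2^2\le NB^2$.

Run the projected subgradient method with step $\zeta=1/(B\sqrt k)$. That is, start from $y^0=0$ and obtain $y^{m+1}$ by clipping each entry of $y^m-\zeta\xi(y^m)$ to $[0,1]$. Each step is one round of message passing and uses no node labels. Clipping does not increase the distance to $\mathbf 1_S$, so
\[
\|y^{m+1}-\mathbf 1_S\|_2^2\le\|y^m-\mathbf 1_S\|_2^2-2\zeta Nf(y^m)+\zeta^2NB^2 .
\]
Summing over $0\le m<k$ and using $\|\mathbf 1_S\|_2^2\le N$ gives $\sum_{m<k}f(y^m)\le B\sqrt k$. By convexity, the average $y$ of $y^0,\dots,y^{k-1}$ has $f(y)\le B/\sqrt k$. Now (c) follows from \eqref{eq:lovasz}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sbm}}

\begin{proof}
The quantity to be bounded is the same for $S$ and $S^c$, so take $S$ light. The average degree converges in probability to a positive constant, and $\mathbb E\,d_i^2$ is bounded. Hence for each $\eta>0$ there is a constant $B_0$ with $\mathbb P(B>B_0)\le\eta$ for large $N$. Choose $k$ with $(2B_0/\gamma)^{1/2}k^{-1/4}\le\epsilon/2$.

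Give each node the type (block, weight). We use local convergence for sparse inhomogeneous random graphs with finitely many types \cite[Chapter 3]{hofstad}: among the nodes of a given type, the frequency of each radius-$k$ neighborhood converges in probability to its probability under the associated multi-type Poisson branching process. Exchanging the two blocks is a symmetry of this process. So the empirical distributions of unlabeled radius-$k$ neighborhoods in $V_1$ and in $V_2$ have the same limit. This limit is a probability distribution on a countable set, so their total variation distance $\Delta$ tends to zero in probability.

Suppose $B\le B_0$ and $h\le h^*-\gamma$, and take $y$ from Theorem \ref{thm:local}(c). Each $y_i$ is the same $[0,1]$-valued function of the radius-$k$ neighborhood of $i$. Whichever function this is, $|\sum_{V_1}y_i-\sum_{V_2}y_i|\le\Delta N/2$. Therefore
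\[
\big|\,|S\cap V_1|-|S\cap V_2|\,\big|\le\|y-\mathbf 1_S\|_1+\frac{\Delta N}2\le\frac{\epsilon+\Delta}2\,N .
\]
The conclusion fails with probability at most $\eta+o(1)$, and $\eta$ is arbitrary.
\end{proof}

\end{document}
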